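# Nonparametric Quantile Regression under Covariate Shift: The Minimax Risk of Every Source–Target Pair, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax risk of nonparametric quantile regression for each individual pair of source and target covariate distributions on $[0,1]^d$. The quantile function lies in a Hölder ball of arbitrary known smoothness. The conditional density of the response is bounded above, and bounded below near the quantile by a small constant, but is otherwise unrestricted. The two covariate distributions may be singular or have disjoint supports. The risk is the target integral of a squared *quantile modulus* that depends on the source distribution and not on the target. One estimator, based on sign tests and the labeled source sample alone, attains this risk up to logarithms for all pairs. Hence, in this model, there is no pair for which importance weighting or pre-training on unlabeled data improves the minimax risk by more than a polylogarithmic factor. For some pairs, depending on the sample size, the risk is polynomially larger than that of mean regression. The results are statistical, and no efficient algorithm is claimed.

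**Keywords:** Distribution shift, extrapolation, minimax lower bounds, non-asymptotic error bounds, quantile regression

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) models one conditional quantile and leaves the rest of the conditional distribution free. This freedom is its main attraction: the noise may have heavy tails, and its shape may change with the covariates. When training and test covariates have the same distribution, local polynomials and deep networks attain the usual nonparametric rates, exactly or up to logarithms (Chaudhuri, 1991; Padilla et al., 2022).

Under covariate shift, the covariates are sampled from a source distribution $P$ and the error is measured under a target distribution $Q$. The standard remedy weights the observations by the density ratio $r=dQ/dP$ (Shimodaira, 2000; Ma et al., 2023). Feng et al. (2024) developed this approach for deep quantile regression, with $r$ pre-trained on unlabeled data. For smoothness $\zeta$ and a bounded ratio, they obtain the rate $n^{-2\zeta/(2\zeta+d)}$, up to logarithms. For a square-integrable ratio, they obtain $n^{-\zeta/(2\zeta+d)}$ without weights and $n^{-2\zeta/(6\zeta+d)}$ with truncated true weights. Their Remark 2 leaves open the case of unknown, non-overlapping supports. Subsequent work on deep regression treats light-tailed ratios (S. Xu et al., 2025), dependent data (Kengne and Mossa Ockegna, 2026) and multiple sources (C. Xu et al., 2026).

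Behind these results lies a basic question. For the pair $(P,Q)$ that one actually faces, how well can a conditional quantile be estimated, and how much does it help to know the shift? A comparison of upper bounds cannot answer this. Neither can a minimax rate over a family of pairs, which describes only the hardest members of the family.

The closest earlier results concern conditional means or classification. Kpotufe and Martinet (2021), Pathak et al. (2022) and Zamolodtchikov (2026) obtain minimax rates over families of pairs for smoothness at most one. Wang et al. (2025) allow higher smoothness when the target is near a manifold. Gaïffas (2009) and Schmidt-Hieber and Zamolodtchikov (2024) obtain design-dependent local rates in one dimension. Pathak et al. (2024) characterize the risk of individual pairs in linear models with ellipsoidal constraints. With Gaussian noise and a convex class, the risk at a single point is governed by an $L_2$ modulus of continuity (Donoho, 1994). That theory rests on linear averaging, which is not available for quantiles of unknown, heterogeneous distributions.

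In this paper, we answer the question up to logarithmic factors, under the noise conditions of Feng et al. (2024). Our contributions are as follows.

(i) For every dimension and smoothness, we define a quantile modulus $\omega_n$ from $P$. The minimax risk of every pair $(P,Q)$ is $\int\omega_n^2\,dQ$, up to logarithmic factors that are uniform in the pair (Theorem 5). The lower bound requires the density bounds to leave room around some normal law (Assumption 2).

(ii) We construct one estimator that attains this risk, up to the same factors, for all pairs. It uses the smoothness and the model constants, but not $P$, $Q$ or unlabeled data. It comes with a simultaneous confidence band on the whole cube (Theorem 2).

(iii) We construct one prior that is nearly least favorable at all points, even when $P$ is known (Theorem 4). It hides coarse features of the quantile function behind fine ones by a monotone transformation of the response. This obstruction changes the rate. For an explicit pair depending on $n$, conditional means can be estimated with risk $O(n^{-4/15})$, while the risk for quantiles is $n^{-2/15}$ up to logarithms (Corollary 9).

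### 1.1 Outlines

Section 2 describes the model. Section 3 defines the modulus and the estimator. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

### 1.2 Notations

Throughout, $n\ge3$ and $\mathcal X=[0,1]^d$. We write $|x|$ for the maximum norm of a vector, $\mathbf B(x,\delta)$ for the corresponding closed ball, $|\alpha|$ for the order of a multi-index, and $u_+=\max(u,0)$. The partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$ is $\mathcal D_j$. Positive constants $c,C$ may change from line to line. They may depend on the model parameters, but never on $n$, $P$, $Q$ or $x$. We write $u\asymp v$ when $cv\le u\le Cv$.

## 2. Preliminaries

### 2.1 The Nonparametric Quantile Model

Let $\zeta=t+s$, where $t\ge0$ is an integer and $s\in(0,1]$. For $g\in C^t(\mathbb R^d)$, put
$$
\|g\|_\zeta=\max\Big\{\max_{|\alpha|\le t}\|\partial^\alpha g\|_\infty,\ \max_{|\alpha|=t}\sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^s}\Big\}.
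$$
Let $\mathcal H(B)=\{g:\|g\|_\zeta\le B\}$ and $\mathcal H=\mathcal H(1)$. Fix $\tau\in(0,1)$ and positive constants $B,\kappa,\xi,\bar c$.

**Assumption 1.** *The response has a conditional density $p(y\mid x)$. For some $f_0\in\mathcal H(B)$ and all $x\in\mathcal X$,*
$$
\int_{-\infty}^{f_0(x)}p(y\mid x)\,dy=\tau,\qquad p(\cdot\mid x)\le\bar c,\qquad p(y\mid x)\ge\kappa\ \text{ if } |y-f_0(x)|\le\xi .
$$

Let $\mathcal M$ be the set of these conditional densities. Up to null sets and the values of the constants, the conditions on the noise are Assumptions 2 and 3 of Feng et al. (2024).

### 2.2 The Minimax Risk of a Pair

We observe independent pairs $(X_k,Y_k)$, $k\le n$, with $X_k\sim P$ and conditional density $p\in\mathcal M$. For Borel probability measures $P,Q$ on $\mathcal X$, define
$$
R_n(P,Q)=\inf_{\hat f}\ \sup_{p\in\mathcal M}\ \mathbb E\,\|\hat f-f_0\|_{L_2(Q)}^2 .
$$
The estimators in the infimum may be randomized and may depend on $P$ and $Q$. Thus $R_n(P,Q)$ is a lower bound for every method that uses the density ratio or any number of independent unlabeled observations.

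## 3. Method

### 3.1 The Quantile Modulus

We describe the perturbations of $f_0$ that the data cannot exclude, proceeding from fine scales to coarse ones. On each cube, a perturbation is charged only for the part that exceeds the uncertainty left at finer scales. Put $J=\lceil(\log_2n)/(2\zeta)\rceil$, so that $2^{-J\zeta}\le n^{-1/2}$.

**Definition 1** (Quantile modulus). *Let $\mu$ be a finite measure on $\mathcal X$ and $A\ge1$. Set $K_{J+1}=\mathcal H$. For $j=J,\dots,0$, define*
$$
a_I(x)=\sup\Big\{|h(x)|:\ h\in K_{j+1},\ \sup_I|h|\le2^{-j\zeta}\Big\},\qquad x\in I\in\mathcal D_j, \tag{1}
$$
$$
K_j=\Big\{g\in K_{j+1}:\ \int_I\big(|g|-Aa_I\big)_+^2\,d\mu\le1\ \text{ for all } I\in\mathcal D_j\Big\}. \tag{2}
$$
*Write $K_j[\mu,A]$ for these sets, and let $\omega[\mu,A](x)=\sup_{g\in K_0[\mu,A]}|g(x)|$. The quantile modulus of $P$ is $\omega_n=\omega[nP,4]$.*

The functions $a_I$ and $\omega_n$ are continuous, being suprema of equicontinuous families. The constant $n^{-1/2}$ belongs to $K_0[nP,4]$, so $n^{-1/2}\le\omega_n\le1$.

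### 3.2 The Multiscale Sign Estimator

For each $I\in\mathcal D_j$ with $j\le J$, cover $\mathcal H$ by finitely many *cells*, so that two functions in one cell differ by at most $2^{-j\zeta}$ on $I$. To obtain a cell, take a grid in $I$ of mesh $c2^{-j}$ and confine each Taylor coefficient at each grid point to a closed interval of length $c2^{-j\zeta}$. The grid has boundedly many points. Hence the total number $m_n$ of pairs (cube, cell) is at most $n^C$.

Consider a sequence $(K_j)$ from Definition 1, a cube $I\in\mathcal D_j$, and one of its cells $\mathcal C$ that meets $K_{j+1}$. For $x\in I$, take the smallest closed interval containing $\{g(x):g\in\mathcal C\cap K_{j+1}\}$, and let $w(x)$ be its point closest to zero. Put $w=0$ outside $I$. We call $w$ the *weight* of $(I,\mathcal C)$. Finally, set
$$
\lambda^2=\log(3nm_n),\qquad \kappa_0=\kappa\min(2B,\xi),\qquad \Lambda=\lambda^2\max(1,4/\kappa_0^2).
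$$

**Algorithm 1** (Multiscale sign estimator)

1. **Input:** the labeled source sample.
2. Put $\hat\mu=\Lambda^{-1}\sum_k\delta_{X_k}$. Form the sets $\hat K_j=K_j[\hat\mu,2]$, their weights, and $\hat\omega=\omega[\hat\mu,2]$.
3. Choose $\tilde f\in\mathcal H(B)$ such that, for each of these weights,
$$
\sum_kw(X_k)\big(\mathbf 1\{Y_k\le\tilde f(X_k)\}-\tau\big)\le\lambda\Big(\sum_kw(X_k)^2\Big)^{1/2}. \tag{3}
$$
If there is no such function, put $\tilde f=0$.
4. **Return:** the band $\tilde f\pm2B\hat\omega$, and a ReLU network $\hat f$ with $\sup_{\mathcal X}|\hat f-\tilde f|\le Bn^{-1/2}$.

Every function in $\mathcal H(B)$ is within $B\epsilon$ on $\mathcal X$ of a ReLU network of depth $O(\log(1/\epsilon))$ and size $O(\epsilon^{-d/\zeta}\log(1/\epsilon))$ (Yarotsky, 2017; Feng et al., 2024, Theorem 4). The last step is therefore possible, and by compactness the network can be taken from a fixed finite family. The network only represents the estimate; the statistical work is done by (3). Multiscale sign tests were used for shape-constrained median curves by Dümbgen and Johns (2004).

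The Hölder balls are compact under locally uniform convergence, and the sets over which we optimize or select are Borel with $\sigma$-compact sections. All steps can thus be made measurable by the Arsenin–Kunugui theorem (Kechris, 1995, Theorem 18.18).

## 4. Theoretical Analysis

### 4.1 Upper Bound

**Theorem 2.** *Suppose that Assumption 1 holds, and let $P$ be arbitrary. With probability at least $1-1/n$,*
$$
|\tilde f(x)-f_0(x)|\le2B\hat\omega(x)\le C\sqrt{\log n}\;\omega_n(x)\qquad\text{for all }x\in\mathcal X .
$$
*Moreover, $\mathbb E(\hat f(x)-f_0(x))^2\le C(\log n)\,\omega_n(x)^2$ for all $x\in\mathcal X$.*

### 4.2 Lower Bound

A lower bound for an arbitrary target requires perturbations that are difficult at all points together. The next theorem provides them.

**Theorem 3.** *There are constants $N,c,C$, depending only on $(d,\zeta)$, with the following property. For every $n$ and $P$, there are an index set $\mathcal I$ of size at most $Cn^{d/(2s)}$, dyadic cubes $I_i$ with sides $\delta_i$ and centers $x_i$, functions $\varphi_i\in\mathcal H$, and Borel sets $E_i\subset I_i$ that partition $\mathcal X$, such that:*

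*(a) each point of $\mathbb R^d$ lies in at most $N$ of the balls $\mathbf B_i=\mathbf B(x_i,6\delta_i)$, $i\in\mathcal I$;*

*(b) $\varphi_i$ vanishes outside $\mathbf B(x_i,2\delta_i)$, and $\|\varphi_i\|_\infty\le\delta_i^\zeta$;*

*(c) $|\varphi_i|\le\omega_n$ on $\mathcal X$, and $|\varphi_i|\ge c\,\omega_n$ on $E_i$;*

*(d) $n\int_{E_i}\omega_n^2\,dP\le C$.*

The proof uses convex sets of Taylor polynomials, following Fefferman's (2005) work on the Whitney extension problem. The idea that such a set has boundedly many critical scales appears in Carruth et al. (2018).

Property (d) controls $\varphi_i$ only on $E_i$. The full quantity $n\int\varphi_i^2\,dP$ can be a positive power of $n$, and $\varphi_i$ is then easy to detect under Gaussian noise. We hide it by changing the shape of the noise, for which the model must leave some room.

**Assumption 2.** *There is a normal density $p_*$ with $\tau$-quantile zero such that $p_*\le\bar c/2$ everywhere and $p_*\ge2\kappa$ on $[-2\xi,2\xi]$.*

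For any $\tau,\xi,\bar c$, this holds once $\kappa$ is small enough.

**Theorem 4.** *Suppose that Assumption 2 holds. There is $a=a(d,\zeta)$ such that, for every $n$ and $P$, some finitely supported prior $\Pi$ on $\mathcal M$ satisfies*
$$
\int\mathbb E_p\big(\check f(x)-f_0(x)\big)^2\,d\Pi(p)\ge c(\log n)^{-a}\omega_n(x)^2
$$
*for every $x\in\mathcal X$ and every estimator $\check f$, possibly randomized.*

### 4.3 The Minimax Risk of Every Pair

Integrating Theorems 2 and 4 with respect to $Q$ gives the main result.

**Theorem 5.** *Suppose that Assumption 2 holds. For all $n\ge3$ and all Borel probability measures $P,Q$ on $\mathcal X$, the estimator of Algorithm 1 satisfies*
$$
\frac{c}{(\log n)^{a}}\int\omega_n^2\,dQ\ \le\ R_n(P,Q)\ \le\ \sup_{p\in\mathcal M}\mathbb E\|\hat f-f_0\|^2_{L_2(Q)}\ \le\ C\log n\int\omega_n^2\,dQ .
$$

**Remark 6.** For each pair, Algorithm 1 is within a factor $C(\log n)^{a+1}$ of the best procedure designed with full knowledge of that pair. This bounds what reweighting or pre-training can gain in worst-case risk over $\mathcal M$. No density ratio has to exist, so the theorem also covers the unknown non-overlapping supports in Remark 2 of Feng et al. (2024). In that case the risk need not tend to zero.

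## 5. Examples

For smoothness at most one, the modulus reduces to the spread function of Gaïffas (2009) and Schmidt-Hieber and Zamolodtchikov (2024).

**Corollary 7.** *If $\zeta\le1$, then $\omega_n(x)\asymp h_n(x)^\zeta$, where $h_n(x)=\min\{h>0:nh^{2\zeta}P(\mathbf B(x,h))\ge1\}$.*

The next consequence allows a direct comparison with bounds based on the density ratio.

**Corollary 8.** *Suppose that Assumption 1 holds, $Q\ll P$, and $\int r^m\,dP\le U$ for some $m>1$. Then*
$$
\mathbb E\|\hat f-f_0\|^2_{L_2(Q)}\le C_mU^{1/m}(\log n)^2\big(n^{-2\zeta/(2\zeta+d)}+n^{-(1-1/m)}\big).
$$

For $m=2$, this is polynomially smaller than both second-moment bounds quoted in the Introduction. The last example shows that the theory for conditional means does not carry over to quantiles.

**Corollary 9.** *Let $d=\zeta=2$, $n\ge2^{15}$, $\epsilon=n^{-2/5}$ and $h=n^{-1/15}$. Let $P$ be uniform on $[0,1]\times\{0,\epsilon\}$, and let $Q$ be uniform on $[0,1/2]\times\{h\}$. Under Assumption 2,*
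$$
c(\log n)^{-a}n^{-2/15}\le R_n(P,Q)\le C(\log n)\,n^{-2/15}.
$$
*If instead $f_0\in\mathcal H(B)$ is the conditional mean and the conditional variance is bounded, some estimator has risk $O(n^{-4/15})$.*

## 6. Conclusion and Discussion

For Hölder quantile regression under Assumptions 1 and 2, the source distribution determines the attainable accuracy at each point, up to logarithms. The target distribution only averages these accuracies, and the labeled source sample suffices to attain them.

Several questions remain. Our exponent $a$ is large, and we have not determined the exact logarithmic factor. Algorithm 1 uses the smoothness and optimizes over Hölder balls, and we have no efficient implementation. The lower bound uses conditional densities that need not be continuous, as Assumption 1 permits. Under additional smoothness of the noise, the risk and the value of unlabeled data may be different.

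## Appendix A. Proof of the Main Results

Section A.1 collects elementary facts. Sections A.2, A.3 and A.4 prove Theorems 2, 3 and 4, and Section A.5 treats the examples.

### A.1 Elementary Properties

**Lemma 1.** *The sets in Definition 1 have the following properties.*

*(i) Each $K_j$ is convex and symmetric, and contains every $g\in\mathcal H$ with $\int g^2d\mu\le1$. If $g\in K_j$, $h\in\mathcal H$ and $|h|\le|g|$, then $h\in K_j$.*

*(ii) If $h\in K_{j+1}$ and $\|h\|_\infty\le2^{-j\zeta}$, then $h\in K_0$.*

*(iii) For $L\ge1$, $\omega[\mu/L,A]\le\sqrt L\,\omega[\mu,A]$.*

*(iv) Let $w$ be the weight of $(I,\mathcal C)$, where $I\in\mathcal D_j$, and let $g\in\mathcal C\cap K_{j+1}$. On $I$, the value of $w$ lies between $0$ and that of $g$, and $|g|\le|w|+2a_I$.*

**Proof.** Part (i) follows from (2). In (ii), $|h|\le a_I$ on each $I\in\mathcal D_j$, so $h\in K_j$; now iterate.

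For (iii), suppose that $L^{-1/2}K_{j+1}[\mu/L,A]\subset K_{j+1}[\mu,A]$, which is true for $j=J$. Then the function (1) for $\mu/L$ is at most $\sqrt L$ times the one for $\mu$. Substitution in (2) gives the same inclusion at level $j$.

For (iv), if $g,g'\in\mathcal C\cap K_{j+1}$, then $(g-g')/2$ is admissible in (1). The interval defining $w(x)$ therefore has length at most $2a_I(x)$, and it contains $g(x)$. ∎

Let $\mathcal P$ be the space of polynomials of degree at most $t$, and let $D=\dim\mathcal P$. Write $T_xg\in\mathcal P$ for the Taylor polynomial of $g$ at $x$. For $q\in\mathcal P$, put
$$
|q|_{x,\delta}^2=\sum_{|\alpha|\le t}\big(\partial^\alpha q(x)\big)^2\delta^{2(|\alpha|-\zeta)} .
$$
For $0<\delta'\le\delta$,
$$
(\delta/\delta')^{s}|q|_{x,\delta}\le|q|_{x,\delta'}\le(\delta/\delta')^{\zeta}|q|_{x,\delta}. \tag{4}
$$
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\mathbf B(0,1)$ and vanishes outside $\mathbf B(0,2)$. Let $\chi_{x,\delta}=\chi((\cdot-x)/\delta)$.

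**Lemma 2.** *The following hold with $C=C(d,\zeta)$.*

*(i) If $|x-y|\le\delta$, then $|q|_{y,\delta}\le C|q|_{x,\delta}$ and $|T_xg-T_yg|_{x,\delta}\le C\|g\|_\zeta(|x-y|/\delta)^s$.*

*(ii) If $\delta\le1$, then $\|\chi_{x,\delta}g\|_\zeta+\delta^{-\zeta}\|\chi_{x,\delta}g\|_\infty\le C(\|g\|_\zeta+|T_xg|_{x,\delta})$.*

*(iii) If $x$ lies in a cube $I$ of side $\delta$, then $|T_xg|_{x,\delta}\le C(\|g\|_\zeta+\delta^{-\zeta}\sup_I|g|)$.*

**Proof.** Taylor's theorem gives $|\partial^\alpha(g-T_xg)(y)|\le C\|g\|_\zeta|x-y|^{\zeta-|\alpha|}$ for $|\alpha|\le t$. Together with rescaling and the equivalence of norms on $\mathcal P$, this yields (i) and (iii).

Put $m=\|g\|_\zeta+|T_xg|_{x,\delta}$. The same estimate gives $|\partial^\alpha g|\le Cm\delta^{\zeta-|\alpha|}$ on $\mathbf B(x,3\delta)$. By Leibniz's rule, this bound holds everywhere for $\chi_{x,\delta}g$. It controls the Hölder quotient at distances of at least $\delta$. At smaller distances, apply the product rule for Hölder seminorms to each Leibniz term. This proves (ii). ∎

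### A.2 Proof of the Upper Bound

**Step 1: the confidence band.** Condition on the covariates. For a weight $w$ of Algorithm 1, write $w_k=w(X_k)\in[-1,1]$ and $\|w\|^2=\sum_kw_k^2$. By Assumption 1,
$$
\mathbb E\big[w_k\big(\mathbf 1\{Y_k\le f_0(X_k)+2Bw_k\}-\tau\big)\big]\ge\kappa|w_k|\min(2B|w_k|,\xi)\ge\kappa_0w_k^2 .
$$
By Hoeffding's inequality, outside an event of probability at most $2m_ne^{-2\lambda^2}$, the function $f_0$ satisfies all constraints (3), and every weight satisfies
$$
\sum_kw_k\big(\mathbf 1\{Y_k\le f_0(X_k)+2Bw_k\}-\tau\big)\ge\kappa_0\|w\|^2-\lambda\|w\|. \tag{5}
$$

Work outside this event. Then $\tilde f$ satisfies (3), and $g=(\tilde f-f_0)/(2B)\in\hat K_{J+1}$. Suppose that $g\in\hat K_{j+1}$. Fix $I\in\mathcal D_j$, and let $w$ be the weight of a cell containing $g$. By Lemma 1(iv), $w_k$ lies between $0$ and $g(X_k)$. Hence, whatever its sign,
$$
w_k\mathbf 1\{Y_k\le\tilde f(X_k)\}\ge w_k\mathbf 1\{Y_k\le f_0(X_k)+2Bw_k\}.
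$$
Now (3) and (5) give $\|w\|^2\le4\lambda^2/\kappa_0^2\le\Lambda$. Writing $\hat a_I$ for the empirical version of (1), we have $(|g|-2\hat a_I)_+\le|w|$ on $I$. Thus $g\in\hat K_j$. By induction $g\in\hat K_0$, and so $|\tilde f-f_0|\le2B\hat\omega$.

**Step 2: comparison with the population.** Let $K_j^*=K_j[nP/(4\Lambda),4]$, with functions $a_I^*$ and weights $w^*$. These objects are deterministic. For each weight, put $v=\mathbf 1_I(|w^*|-2a_I^*)_+^2\in[0,1]$. Since $\mathbb Ee^{-v(X)}\le\exp(-\frac12\int v\,dP)$, Markov's inequality shows that
$$
n\int v\,dP\le2\sum_kv(X_k)+2\lambda^2
$$
for all these functions, outside an event of probability at most $m_ne^{-\lambda^2}$.

Suppose that $\hat K_{j+1}\subset K_{j+1}^*$, which is true for $j=J$. Then $\hat a_I\le a_I^*$ for $I\in\mathcal D_j$. Take $g\in\hat K_j$, and let $w^*$ be the weight of a cell of $I$ containing $g$. By Lemma 1(iv), on $I$,
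$$
(|g|-4a_I^*)_+^2\le v\le(|g|-2\hat a_I)_+^2 .
$$
Consequently $n\int_I(|g|-4a_I^*)_+^2dP\le2\Lambda+2\lambda^2\le4\Lambda$, so $g\in K_j^*$. Induction and Lemma 1(iii) give $\hat\omega\le2\sqrt\Lambda\,\omega_n$.

The two exceptional events have total probability at most $1/n$, and $\Lambda\le C\log n$. The bound in expectation follows because $|\hat f-f_0|\le3B$ always holds and $\omega_n^2\ge1/n$. ∎

### A.3 Proof of the Decomposition

In this section, $K=K_0[nP,4]$ and $\omega=\omega_n$. Constants depend only on $(d,\zeta)$ unless stated otherwise. For $x\in\mathcal X$ and $\delta>0$, define
$$
b(x,\delta)=\sup\{|g(x)|:g\in K,\ |T_xg|_{x,\delta}\le1\}=\sup_{g\in K}\frac{|g(x)|}{\max(1,|T_xg|_{x,\delta})}.
$$
This function is nondecreasing in $\delta$ and lower semicontinuous in $x$.

**Lemma 3.** *There is $C_1$ such that, for every $g\in K$ and every dyadic cube $I$ of side $\delta$,*
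$$
n\int_I\big(|g(x)|-C_1b(x,\delta)\big)_+^2\,dP(x)\le C .
$$

**Proof.** Let $I\in\mathcal D_j$ with $j\le J$, let $x\in I$, and let $h$ be admissible in (1). By Lemma 2(ii) and (iii), for large $C$ the function $h'=\chi_{x,\delta}h/C$ satisfies
$$
h'\in\mathcal H,\qquad\|h'\|_\infty\le\delta^\zeta,\qquad|T_xh'|_{x,\delta}\le1.
$$
Lemma 1(i) and (ii) give $h'\in K$. Thus $a_I(x)\le Cb(x,\delta)$, and the claim follows from (2).

If $j>J$, then $I\subset I'$ for some $I'\in\mathcal D_J$. Since $a_{I'}\le n^{-1/2}$, (2) gives $n\int_Ig^2dP\le34$. ∎

The set $\Sigma_x=\{T_xg:g\in K\}$ is convex and symmetric. Since $n^{-1/2}\mathcal H\subset K\subset\mathcal H$, it lies between the balls of radii $cn^{-1/2}$ and $\sqrt D$ for the norm $|\cdot|_{x,1}$. By John's ellipsoid theorem, there is a Euclidean norm $\|\cdot\|_x$ on $\mathcal P$ with
$$
\{\|q\|_x\le1\}\subset\Sigma_x\subset\{\|q\|_x\le2\sqrt D\}. \tag{6}
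$$
Let $S_{x,\delta}$ be the positive self-adjoint operator with $\langle S_{x,\delta}q,q\rangle_x=|q|_{x,\delta}^2$. Denote its eigenvalues by $e_1(x,\delta)\ge\dots\ge e_D(x,\delta)$.

By the min–max principle, each $e_k^{1/2}$ obeys the scaling inequalities (4). There is therefore a unique *critical scale* $\rho_k(x)$ at which $e_k(x,\rho_k(x))=1$. From $c/n\le e_k(x,1)\le D$, we obtain
$$
cn^{-1/(2s)}\le\rho_k(x)\le C. \tag{7}
$$

**Lemma 4.** *There is $c_0\in(0,1)$ such that $x,y\in\mathcal X$ and $|x-y|\le c_0\rho_k(x)$ imply $\rho_k(y)\asymp\rho_k(x)$.*

**Proof.** Put $\delta=\rho_k(x)$. By (6), there are $g_1,\dots,g_D\in K$ whose Taylor polynomials at $x$ are orthonormal for $\|\cdot\|_x$. Define a linear map $U$ on $\mathcal P$ by $UT_xg_m=T_yg_m$. By (6) and Lemma 2(i), if $c_0$ is small enough,
$$
\|Uq\|_y\le C\|q\|_x,\qquad|Uq-q|_{x,\delta}\le Cc_0^s\|q\|_x\le\tfrac12\|q\|_x .
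$$
On the span of the first $k$ eigenvectors of $S_{x,\delta}$, we have $|q|_{x,\delta}\ge\|q\|_x$. On this span, $U$ is therefore injective and
$$
|Uq|_{y,\delta}\ge c|Uq|_{x,\delta}\ge c\|q\|_x\ge c\|Uq\|_y .
$$
Hence $e_k(y,\delta)\ge c$, which gives $\rho_k(y)\ge c\rho_k(x)$. If $\rho_k(y)>\rho_k(x)$, the same argument applies with $x$ and $y$ exchanged. ∎

**Lemma 5.** *For each $\eta\in(0,1)$, there are $W\ge1$ and $c_\eta>0$, depending only on $(\eta,d,\zeta)$, with the following property. For every $x\in\mathcal X$, there are $k\le D$ and $\delta_-<\delta_+$ in $[\rho_k(x)/W,\,W\rho_k(x)]$ such that*
$$
b(x,\delta_+)\ge c_\eta\,\omega(x),\qquad b(x,\delta_-)\le\eta\,b(x,\delta_+).
$$

**Proof.** Fix $x$ and omit it from the subscripts. Let $v\in\mathcal P$ represent evaluation at $x$, so that $\langle v,q\rangle=q(x)$. By (6), $\|v\|\asymp\omega(x)$. Put
$$
\Phi(\delta)=\frac{\langle(\mathrm{Id}+S_\delta)^{-1}v,v\rangle}{\|v\|^2}.
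$$
The numerator equals $\sup\{q(x)^2:\|q\|^2+|q|_\delta^2\le1\}$. Hence $\Phi(\delta)\asymp b(x,\delta)^2/\omega(x)^2$ by (6). The function $\Phi$ increases from $0$ to $1$ on $(0,\infty)$.

We have $-\delta\,\partial_\delta S_\delta\le2\zeta S_\delta$ as quadratic forms. Therefore
$$
\delta\Phi'(\delta)\le2\zeta\max_k\frac{e_k(\delta)}{(1+e_k(\delta))^2}\le2\zeta\sum_{k=1}^D\min\Big(\frac\delta{\rho_k},\frac{\rho_k}\delta\Big)^{2s}.
$$
Given $\Gamma\ge2$, put $\epsilon=(3\Gamma)^{-D}/3$. Choose $W_0>1$ with $(2\zeta D/s)W_0^{-2s}\le\epsilon$. Then the total increase of $\Phi$ outside $\bigcup_k[\rho_k/W_0,W_0\rho_k]$ is at most $\epsilon$.

Let $[\alpha_m,\beta_m]$ be the components of this union, in increasing order. There are at most $D$ of them. We claim that one satisfies
$$
\Phi(\beta_m)\ge\Gamma(\Phi(\alpha_m)+\epsilon).
$$
Otherwise $\Phi(\beta_m)\le\Gamma(\Phi(\beta_{m-1})+2\epsilon)$ for every $m$, where $\Phi(\beta_0)=0$. Induction gives $\Phi(\beta_m)\le(3\Gamma)^m\epsilon$, and then $1\le(3\Gamma)^D\epsilon+\epsilon<1$, a contradiction.

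Let $\delta_\pm$ be the endpoints of that component. It contains some $\rho_k$, and $\delta_+/\delta_-\le W:=W_0^{2D}$. Taking $\Gamma=C\eta^{-2}$ proves the lemma. ∎

**Proof of Theorem 3.** Let $I$ be a dyadic cube with side $\delta$ and center $x_I$. If $g,g'\in K$ and $|T_{x_I}(g-g')|_{x_I,\delta}\le1$, then Lemma 2(i), applied to $(g-g')/2\in K$, gives
$$
|g(x)-g'(x)|\le C_2b(x,\delta),\qquad x\in I. \tag{8}
$$
Fix $\eta\in(0,1)$ with $4C_2\eta\le1$ and $8C_1\eta\le1$, and take $W$ from Lemma 5. By (7), we can choose a constant $\gamma_0\le\min(1/W,c_0/7)$ with $\gamma_0\rho_k\le1$ everywhere.

*Cubes.* For $x\in\mathcal X$, take $k$ and $\delta_\pm$ from Lemma 5. Let $I(x)$ be the dyadic cube containing $x$ whose side $\delta$ lies in $(\gamma_0\rho_k(x)/2,\gamma_0\rho_k(x)]$. Then $\delta\le\delta_-$ and $\delta_+/\delta\le2W/\gamma_0$.

Choose $g_x\in K$ with $|T_xg_x|_{x,\delta_+}\le1$ and $|g_x(x)|\ge b(x,\delta_+)/2$. By (4) and Lemma 2(i), there is a constant $C_3$ such that, for $I=I(x)$, the function $g_x$ belongs to
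$$
G_I=\{g\in K:|T_{x_I}g|_{x_I,\delta}\le C_3\}.
$$

*Functions.* For each cube $I$ obtained in this way, choose a $1$-net of $G_I$ for the seminorm $|T_{x_I}\cdot|_{x_I,\delta}$, consisting of members of $G_I$. Its size can be bounded by a constant, because $\mathcal P$ has dimension $D$. Let $(I_i,g_i)$, $i\in\mathcal I$, list all pairs of such a cube and a member of its net. The bound on $|\mathcal I|$ follows from (7).

Put $\varphi_i=\chi_{x_i,\delta_i}g_i/C$ with $C$ large. Lemmas 2(ii) and 1(i) give (b) and $\varphi_i\in K$. In particular, $|\varphi_i|\le\omega$.

*Partition.* Given $x$, let $g_i$ be a member of the net of $I(x)$ within distance one of $g_x$. By (8), $|g_i(x)|\ge b(x,\delta_+)/4$. The Borel sets
$$
\big\{x\in I_i:\ |g_i(x)|\ge c_\eta\omega(x)/4\ \text{ and }\ |g_i(x)|\ge2C_1b(x,\delta_i)\big\}
$$
therefore cover $\mathcal X$. Make them disjoint to obtain the sets $E_i$, some of which may be empty. Since $\varphi_i=g_i/C$ on $I_i$, (c) holds. On $E_i$,
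$$
\omega\le C|g_i|\le2C\big(|g_i|-C_1b(\cdot,\delta_i)\big)_+ ,
$$
so (d) follows from Lemma 3.

*Overlap.* Let $y\in\mathcal X\cap\mathbf B_i$, where $I_i=I(x)$ was obtained with the index $k$. Then $|x-y|\le7\delta_i\le c_0\rho_k(x)$, so $\delta_i\asymp\rho_k(y)$ by Lemma 4. For a given $y$, this leaves boundedly many side lengths. Each allows boundedly many cubes, and each cube has boundedly many indices. If $y\notin\mathcal X$, its coordinatewise projection onto $\mathcal X$ lies in every $\mathbf B_i$ that contains $y$. This proves (a). ∎

### A.4 Proof of the Lower Bound

We use Theorem 3 and continue to write $\omega=\omega_n$. Each $\varphi_i$ receives a random coefficient whose low-order digits record the coarser coefficients. A monotone transformation of the response reads these digits, while the noise conceals them from the statistician.

Let $L\ge\max(3,\log n)$ be an integer, to be chosen at the end.

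#### A.4.1 The Prior

Call $j$ an *ancestor* of $i$ if $\delta_j>\delta_i$ and $\mathbf B_i\subset\mathbf B_j$. This relation is transitive. Let $\mathcal A_i$ consist of $i$ and its ancestors, and let $Z(x)=\{j:x\in\mathbf B_j\}$. We use three facts.

- **(F1)** The sets $\mathcal A_i$ and $Z(x)$ have at most $N$ elements, and contain all ancestors of their elements.
- **(F2)** If $\delta_j>\delta_i$ and $\mathbf B(x_i,2\delta_i)$ meets $\mathbf B(x_j,2\delta_j)$, then $j$ is an ancestor of $i$. Indeed, $|x_i-x_j|\le3\delta_j$ and $6\delta_i\le3\delta_j$.
- **(F3)** Each $\mathbf B_i$ meets at most $2^dN$ balls $\mathbf B_j$ with $\delta_j\ge\delta_i$, itself included. Indeed, every such ball contains a corner of $\mathbf B_i$.

By (F3), greedy coloring in order of decreasing size gives colors $\mathrm{col}(i)\in\{1,\dots,2^dN\}$ that differ on intersecting balls. Enumerate each $\mathcal A_i$ with $i$ last. If $j$ is its $m$-th element, put
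$$
\nu(i,j)=N(\mathrm{col}(i)-1)+m,\qquad v_{ij}=M^{2^{\nu(i,j)}},\qquad\text{where } M=2N\cdot N!\,(2L)^N .
$$
For $z\in\mathbb R^{\mathcal I}$, define the linear forms
$$
\ell_i(z)=\sum_{j\in\mathcal A_i}v_{ij}z_j,\qquad\theta_i(z)=\frac{\ell_i(z)}{Lv_{ii}}=\frac{z_i+o_i}{L}.
$$
The offset $o_i$ depends only on the ancestors of $i$, with coefficients at most $1/M$.

Let $\beta$ be the density of a sum of $L$ independent uniform variables on $[-1/2,1/2]$. The classical B-spline identity (Schoenberg, 1946) states that
$$
\sum_{k\in\mathbb Z}\beta(k+o)(k+o)^m=\int u^m\beta(u)\,du\qquad(o\in\mathbb R,\ m=0,\dots,L-1). \tag{9}
$$
To see this, note that the left side is continuous and periodic in $o$. Its nonconstant Fourier coefficients vanish, because $(\sin(\pi u)/(\pi u))^L$ has a zero of order $L$ at each nonzero integer.

Draw integers $z_i$ in order of decreasing $\delta_i$, with
$$
\mathbb P(z_i=k\mid\text{earlier coordinates})=\beta(k+o_i).
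$$
Then $|\theta_i|\le1/2$, and induction gives $|z_i|\le L/2+NL/M\le L$. By (9), the conditional moments of $\theta_i$ of orders below $L$ are those of the mean of $L$ uniform variables. In particular, the $\theta_i$ are centered and uncorrelated, with variance $1/(12L)$.

Let $\gamma=L^{-C_4}$, where $C_4=C_4(d,\zeta)\ge1$ is large. Define
$$
c_i=\gamma^{N+1-|\mathcal A_i|},\qquad f_z=\sum_{i\in\mathcal I}c_i\theta_i(z)\varphi_i .
$$
We have $\gamma^N\le c_i\le\gamma$, and $c_j\le\gamma c_i$ whenever $j$ is an ancestor of $i$. Theorem 3(a)–(c) shows that, under the prior,
$$
\|f_z\|_\zeta\le N\gamma,\qquad|f_z(x)|\le N\gamma\,\omega(x),\qquad\operatorname{Var}f_z(x)\ge c\gamma^{2N}\omega(x)^2/L . \tag{10}
$$

#### A.4.2 Hiding the Coarser Coefficients

For $x\in E_i$, let $V(x)=\{l:\varphi_l(x)\ne0,\ \delta_l\le\delta_i\}$. This set contains $i$. The next lemma replaces $f_z(x)$ by a form that involves only the $\theta_l$ with $l\in V(x)$, and that orders the integer vectors in the same way. Sign-preserving replacement of linear forms on bounded integer vectors goes back to Frank and Tardos (1987).

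**Lemma 6.** *If $C_4$ is large enough, there are Borel functions $\psi_l$ on $\mathcal X$, with $|\psi_l|\le2\gamma\omega$ and $\psi_l(x)=0$ for $l\notin V(x)$, such that $u_z=\sum_l\theta_l(z)\psi_l$ satisfies*
$$
|u_z(x)-f_z(x)|\le\tfrac12|f_z(x)|\qquad\text{for all }x\in\mathcal X,\ z\in\{-2L,\dots,2L\}^{\mathcal I}. \tag{11}
$$

**Proof.** Fix $x\in E_i$. Put $V=V(x)$, $Z=Z(x)$ and $m_0=c_i\omega(x)$. By (F1), all forms below depend only on the coordinates in $Z$, so we work in $\mathbb R^Z$. The letter $H$ denotes a power of $L$ that may change between occurrences. Its exponent depends on $(d,\zeta)$ but not on $C_4$. For instance, $v_{lj}\le H$.

Split $F(z)=f_z(x)$ as $F_1+F_2$, where $F_1$ collects the terms with index in $V$. By (F2), each nonzero term of $F_2$ is indexed by an ancestor of $i$. Hence $F_2$ depends only on the coordinates in $\mathcal A_i$, and
$$
|F_2(z)|\le N^2\gamma m_0|z| .
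$$

Call $z\in\{-2L,\dots,2L\}^Z$ *small* if $|F(z)|\le\sqrt\gamma\,m_0$. Choose small vectors $z^1,\dots,z^r$ that form a basis of the span of all small vectors. For a linear form $G$, write $[G]=(G(z^1),\dots,G(z^r))$. Let $\mathcal S$ be the span of the vectors $[\ell_l]$, $l\in V\setminus\{i\}$. Choose $R\subset V\setminus\{i\}$ such that $([\ell_l])_{l\in R}$ is a basis of $\mathcal S$. These are integer vectors with entries bounded by $H$. If $r=0$, then $R$ is empty and only Step 3 is needed.

*Step 1: $[\ell_i]\in\mathcal S$.* By Cramer's rule, $\mathcal S^\perp$ has a basis of integer vectors with entries bounded by $H$. If the claim fails, one of them, say $y$, is not orthogonal to $[\ell_i]$. Put $z=\sum_my_mz^m$. Then $\ell_l(z)=0$ for $l\in V\setminus\{i\}$, while $\ell_i(z)$ is a nonzero integer. By Theorem 3(c),
$$
|F_1(z)|\ge\frac{c_i|\varphi_i(x)|}{Lv_{ii}}\ge\frac{m_0}{H}.
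$$
But $|F_1(z)|\le|F(z)|+|F_2(z)|\le H\sqrt\gamma\,m_0$. These bounds are incompatible when $C_4$ is large.

*Step 2: $[z_j]\in\mathcal S$ for each coordinate form $z_j$ with $j\in\mathcal A_i$.* Suppose this fails for some $j$. The matrix with rows $[\ell_l]$, $l\in R$, and last row $[z_j]$ then has a nonzero minor of order $|R|+1$. Let $\Delta$ be the same minor with the last row replaced by $[\ell_i]$.

Regard $\Delta$ as a polynomial in the variables $v_{lm}$, where $l\in R\cup\{i\}$ and $m\in\mathcal A_l$, keeping $z^1,\dots,z^r$ fixed. It has degree at most one in each variable. Its coefficients are determinants formed from entries of $z^1,\dots,z^r$, hence integers bounded by $N!(2L)^N$. It is not the zero polynomial, because its derivative in $v_{ij}$, at the actual values, is the nonzero minor above.

The indices in $R\cup\{i\}$ have distinct colors, so the numbers $\nu(l,m)$ are distinct. The substitution $v_{lm}=M^{2^{\nu(l,m)}}$ therefore sends distinct monomials to distinct powers of $M$. Since $M>1+N!(2L)^N$, the leading term exceeds the sum of all the others in absolute value. Thus $\Delta\ne0$, which contradicts Step 1.

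*Step 3: the replacement.* By Step 2, $[F_2]=\sum_{l\in R}\eta_l[\ell_l]$ for some real $\eta_l$. Cramer's rule, with a nonzero integer minor as denominator, gives $|\eta_l|\le H\gamma m_0$. Define
$$
u_z(x)=F_1(z)+\sum_{l\in R}\eta_l\ell_l(z).
$$
This form agrees with $F$ at every small vector. At any other $z\in\{-2L,\dots,2L\}^Z$,
$$
|u_z(x)-F(z)|\le H\gamma m_0\le\tfrac12\sqrt\gamma\,m_0\le\tfrac12|F(z)| .
$$
This proves (11). For $l\in V$, the coefficient of $\theta_l$ is $\psi_l(x)=c_l\varphi_l(x)+\eta_lLv_{ll}$, with $\eta_l=0$ outside $R$. Its absolute value is at most $(\gamma+H\gamma^2)\omega(x)\le2\gamma\omega(x)$.

Finally, $i$, $V$, $Z$ and the set of small vectors take finitely many values, each on a Borel set of points $x$. Fix the two bases on each such set. Then $\psi_l(x)$ is linear in the values $\varphi_j(x)$ there, and so is Borel. ∎

Apply (11) to $z-z'$, where $z,z'$ lie in the support of the prior. The differences $f_z(x)-f_{z'}(x)$ and $u_z(x)-u_{z'}(x)$ either both vanish or have a ratio in $[1/2,2]$. Linear interpolation, with slope one beyond the extreme nodes, thus gives an increasing bijection $\Psi_x$ of $\mathbb R$ with slopes in $[1/2,2]$ and
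$$
\Psi_x(u_z(x))=f_z(x)\qquad\text{for every } z \text{ in the support of the prior}.
$$
The map $(x,y)\mapsto\Psi_x(y)$ is Borel and **does not depend on $z$**. Let $p_z$ be the conditional density of
$$
Y=\Psi_X\big(u_z(X)+\varepsilon\big),\qquad\varepsilon\sim p_*\text{ independent of }X. \tag{12}
$$

Its $\tau$-quantile is $f_z$. It is bounded by $2\sup p_*\le\bar c$. If $|y-f_z(x)|\le\xi$, then $|\Psi_x^{-1}(y)-u_z(x)|\le2\xi$, so $p_z(y\mid x)\ge\kappa$. By (10), $p_z\in\mathcal M$ once $L\ge N/B$. Let $\Pi$ be the law of $p_z$.

#### A.4.3 Reduction to a Gaussian Sequence

By (12), the sample is equivalent to $(X_k,u_z(X_k)+\varepsilon_k)_{k\le n}$. The function $\psi_l$ can be nonzero on $E_i$ only if $\delta_i\ge\delta_l$ and $\mathbf B_i$ meets $\mathbf B_l$. By (F3) and Theorem 3(d),
$$
n\int\psi_l^2\,dP\le C\gamma^2,\qquad\psi_l^2\le4\gamma^2 .
$$
Hence $\mathbb E\exp\big(\sum_k\psi_l(X_k)^2/(4\gamma^2)\big)\le C$. By Markov's inequality and a union bound, with probability at least $1/2$,
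$$
\max_l\sum_k\psi_l(X_k)^2\le C\gamma^2\log n .
$$
Condition on covariates for which this holds. They are independent of $z$.

Let $\sigma^2$ be the variance of $p_*$. Each row of the matrix $\mathbf G=(\psi_l(X_k))_{k,l}$ has at most $N$ nonzero entries. By the Cauchy–Schwarz inequality, for large $L$,
$$
\|\mathbf G\|_{\mathrm{op}}^2\le CN\gamma^2\log n\le C/L\le\sigma^2 .
$$
Introduce the observations $O_l=\theta_l(z)+\varepsilon'_l$, $l\in\mathcal I$, where the $\varepsilon_l'$ are independent standard normal variables. Add to $\mathbf GO$ an independent normal vector with covariance $\sigma^2\mathrm{Id}-\mathbf G\mathbf G^\top$, whose coordinates have the mean of $p_*$. Given $z$, the result has the law of $(u_z(X_k)+\varepsilon_k)_k$.

Thus, at the cost of a factor $1/2$, it suffices to bound the Bayes risk of randomized estimators based on $O$.

#### A.4.4 The Bayes Risk

We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Consider two laws on $[-1/2,1/2]$ whose $m$-th moments differ by $d_m$, where $d_m=0$ for $m<L$. Let $q_1,q_2$ be their convolutions with the standard normal density $\phi$. The Hermite expansion of $\phi(y-\theta)/\phi(y)$ gives
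$$
\Big(\int|q_1-q_2|\Big)^2\le\int\frac{(q_1-q_2)^2}{\phi}=\sum_{m\ge L}\frac{d_m^2}{m!}\le\sum_{m\ge L}\frac{4^{1-m}}{m!}\le4^{-L}.
$$
By (9), the conditional law of $O_l$, given all previously drawn variables, is therefore within total variation $2^{-L}$ of one fixed law.

Fix $x\in\mathcal X$ and let $Z=Z(x)$. By (F1), we may draw the coordinates in $Z$ first, and then the others in order of decreasing size. Starting from the last index, replace the observations $O_l$, $l\notin Z$, one at a time by independent draws from the fixed law. This changes the joint law of $(z_Z,O)$ by at most $|\mathcal I|2^{-L}$ in total variation.

The value $f_z(x)$ is a function of $z_Z$. After the replacement, only $O_Z$ carries information about it. For every $z_Z$, the density of $O_Z$ on $[-1,1]^Z$ is at least $\phi(3/2)^N$. Restricting the risk integral to this cube shows that every estimator has Bayes risk at least $c\operatorname{Var}f_z(x)$ in the modified experiment.

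For $L\ge N$, (10) gives $|f_z(x)|\le\omega(x)$. We may therefore truncate the estimator to $[-\omega(x),\omega(x)]$, which makes the loss at most $4\omega(x)^2$. The Bayes risk based on the original $O$ is thus at least
$$
\big(cL^{-2NC_4-1}-Cn^{d/(2s)}2^{-L}\big)\,\omega(x)^2 .
$$
Take $L=\lceil C_5\log n\rceil$ with $C_5$ large. All requirements on $L$ then hold, and the second term is at most half of the first for every $n\ge3$. This proves Theorem 4 with $a=2NC_4+1$. ∎

### A.5 Proofs for the Examples

**Proof of Corollary 7.** Note that $2^{-J}\le h_n(x)\le1$. For $h<h_n(x)$, the function $g=(h^\zeta-|\cdot-x|^\zeta)_+$ lies in $\mathcal H$ and has $n\int g^2dP\le1$. Hence $\omega_n(x)\ge h_n(x)^\zeta$.

Conversely, put $h=h_n(x)$ and choose $j\le J$ with $h/2<2^{-j}\le h$. Some $I\in\mathcal D_j$ meeting $\mathbf B(x,h)$ has $nP(I)\ge ch^{-2\zeta}$. Since $a_I\le h^\zeta$, (2) shows that each $g\in K_0$ satisfies $|g|\le Ch^\zeta$ somewhere in $I$. Hölder continuity gives $|g(x)|\le Ch^\zeta$. ∎

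**Proof of Corollary 8.** By Theorem 3(b) and (c), $\omega_n\le C\delta_i^\zeta$ on $E_i$. For $u\in(0,1]$, the set $\{\omega_n>u\}$ therefore meets at most $Cu^{-d/\zeta}$ of the sets $E_i$, since each cube has at most $N$ indices. By (d),
$$
P(\omega_n>u)\le Cn^{-1}u^{-2-d/\zeta}. \tag{13}
$$
Put $m'=m/(m-1)$ and $u_n=n^{-\zeta/(2\zeta+d)}$. Integrating (13) over $[u_n,1]$ gives
$$
\int\omega_n^{2m'}dP\le C_m(\log n)\big(u_n^{2m'}+1/n\big).
$$
Now apply Hölder's inequality to $\int\omega_n^2\,r\,dP$ and use Theorem 2. ∎

**Proof of Corollary 9.** We have $n\epsilon^{5/2}=1$. For a small constant $c_1$ and any $x$ in the support of $P$, the function $c_1\epsilon\chi_{x,\sqrt\epsilon}$ lies in $K_0$ by Lemma 1(i). Hence $a_I\ge c_1\epsilon$ on the support of $P$ whenever $I$ has side at least $\sqrt\epsilon$.

Let $g(u,v)=c_2v\chi(u,v)$, where $c_2\le c_1$ is small enough that $g\in\mathcal H$. On the support of $P$, $|g|\le c_1\epsilon$. The integral in (2) thus vanishes for cubes of side at least $\sqrt\epsilon$. For smaller cubes it is at most $nc_1^2\epsilon^{5/2}\le1$. So $g\in K_0$, and $\omega_n\ge c_2h$ on the support of $Q$.

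The function $\omega_n$ is $2$-Lipschitz. If it equals $2u$ at a point of the support of $P$, then $P(\omega_n>u)\ge cu$, and (13) gives $u\le Cn^{-1/4}$. Hence $\omega_n\le Ch$ on the support of $Q$. The bounds on $R_n(P,Q)$ follow from Theorem 5.

For mean regression and $v\in\{0,\epsilon\}$, put
$$
S(u,v,\delta)=\frac2{n\delta}\sum_kY_k\mathbf 1\{X_k\in[u,u+\delta]\times\{v\}\}.
$$
This is unbiased for the average of $f_0$ over the indicated segment, with variance at most $C/(n\delta)$. Estimate $f_0(u,h)$ by
$$
S(u,0,n^{-1/3})+\frac h\epsilon\big(S(u,\epsilon,h)-S(u,0,h)\big).
$$
Since the gradient of $f_0$ is Lipschitz, the bias is $O(n^{-1/3}+h^2)$. The variance is $O(n^{-2/3}+h/(n\epsilon^2))$. The risk is therefore $O(n^{-4/15})$. ∎

## References

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

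J. Carruth, A. Frei-Pearson, A. Israel, and B. Klartag. A coordinate-free proof of the finiteness principle for the Whitney extension problem. arXiv preprint, 2018.

P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*, 19, 1991.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

L. Dümbgen and R. B. Johns. Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, 13, 2004.

C. Fefferman. A sharp form of Whitney's extension theorem. *Annals of Mathematics*, 161, 2005.

X. Feng, X. He, Y. Jiao, L. Kang, and C. Wang. Deep nonparametric quantile regression under covariate shift. *Journal of Machine Learning Research*, 25(385), 2024.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

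S. Gaïffas. Uniform estimation of a signal based on inhomogeneous data. *Statistica Sinica*, 19, 2009.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*, 49, 2021.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51, 2023.

O. H. M. Padilla, W. Tansey, and Y. Chen. Quantile regression with ReLU networks: Estimators and minimax rates. *Journal of Machine Learning Research*, 23, 2022.

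R. Pathak, C. Ma, and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *International Conference on Machine Learning*, 2022.

R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 52, 2024.

J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30, 2024.

I. J. Schoenberg. Contributions to the problem of approximation of equidistant data by analytic functions. *Quarterly of Applied Mathematics*, 4, 1946.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90, 2000.

Y. Wang, N. Deb, and D. Mukherjee. Phase transition in nonparametric minimax rates for covariate shifts on approximate manifolds. arXiv:2507.00889, 2025.

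C. Xu, H. Xu, S. Kumar, and D. Wang. Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331, 2026.

S. Xu, Z. Yu, and J. Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031, 2025.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
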